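\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_{\cP}}

\title{A contraction principle for structured nonlinear embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a contraction principle for Gaussian matrices whose rows are dependent. Let $a^1,\dots,a^m$ be standard Gaussian vectors with an arbitrary joint Gaussian law. For every $1$-Lipschitz $f$ and every bounded set $T$, the average of $f(\ip{a^i}{x})$ is within $\gamma(T)\,m^{-1/2+o(1)}$ of its mean, uniformly over $x\in T$ and in expectation. Here $\gamma(T)$ is the operator-norm chaining functional with which Krahmer, Mendelson and Rauhut controlled the quadratic case. We obtain similar bounds for smooth and for discontinuous functions of several inputs. As a consequence, a single condition makes a structured Gaussian matrix a good nonlinear embedding: each column should have covariance of bounded norm. After random column signs, every such matrix attains the error of an unstructured one on every set, up to logarithms and a factor $m^{o(1)}$. The condition holds for circulant, Toeplitz and Hankel matrices, and it is already necessary for the linear Johnson--Lindenstrauss tail bound.
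\end{abstract}

\section{Introduction}

Random feature maps \cite{RR}, binary hashes and embeddings into $\ell_1$ are all computed in the same way. The input is multiplied by an $m\times n$ Gaussian matrix, a nonlinearity is applied to each coordinate, and the results are averaged. For independent rows the error is well understood. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} bound it by $O(w(T)/\sqrt m)$, for every $1$-Lipschitz nonlinearity and uniformly over any set $T$ of Gaussian width $w(T)$.

Structured matrices save time and space by building all rows from one short Gaussian vector. Choromanski and Fagan \cite{CF} (see also \cite{CS}) formalized this as the \emph{$\cP$-model} and asked which properties of such a matrix make it suitable for general nonlinearities. They gave sufficient conditions in terms of two coherence parameters and the chromatic numbers of certain graphs. Their theorem concerns finite datasets and requires $n$ to be sufficiently large. The obstacle to a general theory is that symmetrization needs independent rows.

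For linear embeddings this obstacle has been overcome. The error is then a quadratic form in the Gaussian vector, and Krahmer, Mendelson and Rauhut \cite{KMR} bounded its supremum by a chaining functional in the operator norm. Random column signs transfer the resulting restricted isometry bounds to arbitrary sets \cite{KW,ORS}.

Nonlinear results have been obtained for one construction at a time. Circulant matrices with the sign function were studied on finite sets of restricted size or shape \cite{DS,Oy,Yu}. Dirksen, Jung and Rauhut \cite{DJR} treated randomly subsampled circulant matrices and the absolute value on $s$-sparse vectors with $s\lesssim\sqrt{n/\log n}$; they expected this restriction to be an artefact of the proof. Dirksen, Mendelson and Stollenwerk \cite{DMS} treated the absolute value and the dithered sign for a product of two circulant matrices. Cherapanamjeri and Nelson \cite{CN} come closest to our work. They handle every Lipschitz function, for stacked randomized Hadamard transforms and the whole unit ball, so with more than $n$ rows. See \cite{MSW} for recent fast constructions of Fourier features, and \cite{BM} for sharp results with independent rows.

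We show that the functional of \cite{KMR} controls Lipschitz nonlinearities too, for \emph{every} $\cP$-model and \emph{every} set. The loss is $\exp(O(\sqrt{\log m}))$, and only $O(\log m)$ for smooth functions. We then bound this functional, after random column signs, by the Gaussian width and one parameter of the model, the largest norm of the covariance matrix of a column. This answers the question of \cite{CF} for estimators that average their features. Correlations between different columns, which the graphs of \cite{CF} record, need not be controlled at all. No relation between $m$, $n$ and the size of the dataset is required.

The rest of the paper has three parts:
\begin{itemize}
\item Section 2 describes the model, its parameters and the algorithm,
\item Section 3 states the results and outlines the argument, and Section 4 lists what remains open,
\item the Appendix contains the proofs.
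\end{itemize}

\section{Structured mechanism for uniform nonlinear embeddings}

\subsection{Problem formulation}

Throughout, $m,n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $B_1,B_2$ for the unit balls of $\ell_1^n,\ell_2^n$. The letter $C$ denotes absolute constants and $C_k$ constants depending only on $k$; their values may change from line to line.

Let $r$ be a standard Gaussian vector. The \emph{Gaussian width} of a set is $w(T)=\E\sup_{x\in T}|\ip rx|$. For $F:\R^k\to\R$ we want to estimate
\[
\Lambda_F(v^1,\dots,v^k)=\E\,F(\ip r{v^1},\dots,\ip r{v^k})
\]
for all tuples from a bounded, possibly infinite set $T\subset\R^n$. A matrix $A$ with rows $a^1,\dots,a^m$ does this with error
\begin{equation}\label{eq:err}
\err_F(T)=\sup_{v^1,\dots,v^k\in T}\Big|\frac1m\sum_{i=1}^mF(\ip{a^i}{v^1},\dots,\ip{a^i}{v^k})-\Lambda_F(v^1,\dots,v^k)\Big|.
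\end{equation}
We call $F$ \emph{smooth} if it is $C^3$ and its partial derivatives of orders $1,2,3$ are bounded by $1$. We denote by $\mathcal V_k$ the class of products $f_1(y_1)\cdots f_k(y_k)$ in which each $f_j$ has supremum norm and total variation at most $1$.

\medskip\noindent\textbf{1. Embeddings into $\ell_1$.}
For $k=1$ and $F(y)=|y|$ we have $\Lambda_F(v)=\sqrt{2/\pi}\,|v|$.

\medskip\noindent\textbf{2. Angular distance.}
The function $F=\mathbf 1[y_1\ge0]\,\mathbf 1[y_2<0]$ lies in $\mathcal V_2$, and $2\pi\Lambda_F(v^1,v^2)$ is the angle between $v^1$ and $v^2$.

\medskip\noindent\textbf{3. Gaussian and arc-cosine kernels.}
The Gaussian kernel corresponds to $\cos(y_1-y_2)$, that is, to a Lipschitz function of one variable on the set $T-T$. The arc-cosine kernel of order one corresponds, up to a constant factor, to $(y_1)_+(y_2)_+$.

\subsection{Structured linear projections}

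Let $g$ be a standard Gaussian vector in $\R^t$. A \emph{$\cP$-model} is a sequence of matrices $P_1,\dots,P_m\in\R^{t\times n}$ with $P_i^\top P_i=\Id$; these are the normalization and orthogonality conditions of \cite{CF}. The rows of $A$ are $a^i=P_i^\top g$. Every jointly Gaussian matrix with standard Gaussian rows arises in this way, with $t\le mn$.

For $x\in\R^n$ let $M_x$ be the $m\times t$ matrix with rows $P_ix$, so that $Ax=M_xg$.

\begin{definition}[Norm and complexity]
The \emph{norm of a $\cP$-model} is $\pn x=\|M_x\|=\|\operatorname{Cov}(Ax)\|^{1/2}$. The \emph{complexity} of $T$ is
\[
\gamma(T)=\inf\ \sup_{x\in T}\ \sum_{j\ge0}2^{j/2}\min_{y\in T_j}\pn{x-y},
\]
where the infimum is over sets $T_j\subset\R^n$ with $T_0=\{0\}$ and $|T_j|\le2^{2^j}$.
\end{definition}

Up to constants, $\gamma(T)$ is Talagrand's functional $\gamma_2(T\cup\{0\},\pn\cdot)$. We always have $|x|\le\pn x\le\sqrt m\,|x|$. In this notation, \cite[Theorem 3.1]{KMR} gives, for $T\subset B_2$,
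\begin{equation}\label{eq:KMR}
\E\sup_{x\in T}\Big|\frac1m|Ax|^2-|x|^2\Big|\le C\Big(\frac{\gamma(T)}{\sqrt m}+\frac{\gamma(T)^2}m\Big).
\end{equation}

\begin{definition}[Column coherence]
The \emph{column coherence} is $\nu[\cP]=\max_j\pn{e_j}$. Its square is the largest norm of the covariance matrix of a column of $A$.
\end{definition}

\noindent\textbf{1. Unstructured matrices.}
Here $\pn x=|x|$, so $\nu[\cP]=1$ and $\gamma(T)$ is comparable to $w(T)$.

\medskip\noindent\textbf{2. Circulant, Toeplitz and Hankel matrices.}
Suppose every entry of $A$ is a coordinate of $g$ with a fixed sign, and no coordinate occurs twice in a row or in a column. Then $\nu[\cP]=1$. This covers circulant, skew-circulant, Toeplitz and Hankel matrices, any fixed selection of their rows, and stacks of independent copies. The norm can still be far from Euclidean: for a circulant matrix and a constant vector, $\pn x=\sqrt m\,|x|$.

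\medskip\noindent\textbf{3. Repeated rows.}
If each row of an unstructured matrix is repeated $b$ times, then $\pn x=\sqrt b\,|x|$ and $\nu[\cP]=\sqrt b$.

\subsection{The algorithm}\label{sec:alg}

\noindent\textbf{Step 1:} Multiply every input by the same diagonal matrix $D$ of independent uniform signs, drawn independently of $g$.

\smallskip\noindent\textbf{Step 2:} Multiply by $A$, apply $F$ to each of the $m$ coordinates and average.

\smallskip
Since $\Lambda_F$ is rotation invariant, the error is $\err_F(DT)$. The algorithm of \cite{CF} also applies a randomized Hadamard transform before Step 1. This does not change Gaussian widths, so our bounds hold with or without it. For a Toeplitz matrix with $m\le n$, an input is embedded in $O(n\log n)$ time and $O(n)$ space.

\section{Theoretical results}

We first observe that a model which is good for linear embeddings has small column coherence. An unstructured matrix satisfies the following hypothesis with $\kappa=O(1)$.

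\begin{lemma}\label{lem:nec}
Let $m\ge2\kappa>0$. If $\mathbb P[\,|ADx|^2\ge2m\,]\le e^{-m/\kappa}$ for each coordinate vector $x$, then $\nu[\cP]^2\le4\kappa$.
\end{lemma}

\begin{proof}
Write $\nu=\nu[\cP]$ and let $e_j$ attain the maximum. Projecting $Ae_j$ on the top eigenvector of its covariance gives $|ADe_j|^2\ge\nu^2\xi^2$ with $\xi\sim\mathcal N(0,1)$. Since $\mathbb P[\xi^2\ge u]\ge\frac12e^{-u}$, we get $2m/\nu^2\ge m/\kappa-\log2\ge m/(2\kappa)$.
\end{proof}

Let $T^{[l]}$ be the set of vectors in $B_2$ that are linear combinations of at most $l$ points of $T$. The following theorem is the main result of the paper.

\begin{theorem}[Contraction principle]\label{thm:main}
Consider any $\cP$-model and any bounded set $T\subset\R^n$.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $f:\R\to\R$,
\[
\E\err_f(T)\le e^{C\sqrt{\log m}}\ \frac{\gamma(T)}{\sqrt m}.
\]
\item[(b)] If $T\subset LB_2$ with $L\ge1$, then for every smooth $F:\R^k\to\R$,
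\[
\E\err_F(T)\le C_kL^2\log m\ \frac{\gamma(T)}{\sqrt m}.
\]
\item[(c)] If $T$ consists of unit vectors, then (with outer expectation if necessary)
\[
\E\sup_{F\in\mathcal V_k}\err_F(T)\le C_k\,e^{C\sqrt{\log m}}\ \frac{\gamma(T^{[2k]})}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

The dependence between the rows enters only through $\gamma$. The next result bounds $\gamma$ for all models at once.

\begin{theorem}\label{thm:signs}
For any $\cP$-model and any bounded $T\subset\R^n$,
\[
\gamma(B_1)\le C\nu[\cP]\log^2(mn),\qquad \E\,\gamma(DT)\le C\nu[\cP]\log^2(mn)\,w(T).
\]
Hence the algorithm of Section \ref{sec:alg} satisfies all three bounds of Theorem \ref{thm:main} with $\gamma(\cdot)$ replaced by $C\nu[\cP]\log^2(mn)\,w(\cdot)$.
\end{theorem}

For $f(y)=y$, the repeated rows of Example 3 have expected error exactly $\nu[\cP]\,w(T)/\sqrt m$. So the dependence on $\nu[\cP]$, $w(T)$ and $m$ is optimal up to the logarithmic and subpolynomial factors. By Lemma \ref{lem:nec}, \emph{a $\cP$-model that obeys the Johnson--Lindenstrauss tail bound on the $n$ coordinate vectors is a nearly optimal nonlinear embedding of every set}.

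In part (c), $w(T^{[2k]})\le C\sqrt{k\log N}$ for a set of $N\ge2$ points, and $w(T^{[2k]})\le C\sqrt{ks\log n}$ for $s$-sparse vectors. Thus angular distances and quantized features also have error of order $m^{-1/2+o(1)}$ on these sets. We record two further consequences. The first removes the sparsity restriction of \cite{DJR}, at the price of a subpolynomial factor, and needs neither random signs nor a random choice of rows.

\begin{corollary}\label{cor}
Consider any $\cP$-model.
\begin{enumerate}
\item[(a)] For every $s\ge1$, with the supremum over unit vectors $x\in\sqrt sB_1$,
\[
\E\sup_x\Big|\frac1m\|Ax\|_1-\sqrt{2/\pi}\Big|\le e^{C\sqrt{\log m}}\,\nu[\cP]\log^2(mn)\sqrt{s/m}.
\]
\item[(b)] If $T$ consists of unit vectors and $\gamma(T)\le\sqrt m$, then the bound of Theorem \ref{thm:main}(a) also holds for $F=(y_1)_+(y_2)_+$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Outline of the proof.}
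For smooth $F$ we show that the error has subgaussian increments in $\pn\cdot$. Gaussian concentration alone does not give this, because the gradient of an increment involves the product $\pn x\,|A(x-y)|$. We instead reveal $g$ along the singular directions of $M_x$, largest first. The $r$-th singular value is $O(\sqrt{m/r})$, while the part of $A(x-y)$ revealed so far has norm $O(\sqrt r\,\pn{x-y})$, so $r$ cancels. Conditioning on the large components first is an idea of \cite{CN}, where it is applied to coordinates.

For Lipschitz $f$ we treat one frequency scale at a time. An oscillating function of $Ax$ concentrates well unless many of the vectors $P_ix$ lie close to a subspace of small dimension. Because every $P_i$ is an isometry, the points $x$ with this defect fit into few small Euclidean balls. On each ball the smooth estimate applies, and a union bound over the balls is affordable.

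The last step uses that all rows have the same joint law on $T$. Equal variances would not be enough.

\begin{remark}
Let $m=r^2$ and $\delta=r^{-1/4}$, and let $\zeta_b,\xi_{bl}$ be independent standard Gaussians, $b,l\le r$. For $z\in\{0,1\}^r$ define a Gaussian vector $M_zg\in\R^m$ with standard coordinates
\[
Y_{bl}(z)=\sqrt{1-z_b\delta^2}\,\zeta_b+z_b\delta\,\xi_{bl}.
\]
The $2^r$ matrices $M_z$ have norm at most $\sqrt r$ and mutual distances at most $2$. Their complexity is therefore $O(\sqrt r)=O(\delta^2\sqrt m)$. Take $f(y)=\delta\sin(y/\delta)$, which has Gaussian mean zero. For the choice $z_b=\mathbf 1[f(\zeta_b)<0]$, the average of $f(Y_{bl}(z))$ has expectation $\delta\,\big((1-e^{-1/2})/\pi+o(1)\big)$. So the analogue of Theorem \ref{thm:main}(a) fails for this family by a factor $m^{1/8-o(1)}$.
\end{remark}

\section{Conclusions}

The functional that governs linear embeddings by a structured Gaussian matrix also governs its nonlinear embeddings, and after random signs it is controlled by the covariances of single columns. Three limitations remain. We do not know whether $e^{C\sqrt{\log m}}$ can be replaced by a power of $\log m$; in the special settings of \cite{CN,DJR,DMS} the known losses are at most polylogarithmic. On arbitrary sets, our optimal rate for general Lipschitz functions is limited to one variable. Finally, we treat only averages of features, whereas \cite{CF} allows other ways of aggregating them.

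\appendix

\section{Proof of Theorem \ref{thm:main}(b)}

We write $\|X\|_{L_p}=(\E|X|^p)^{1/p}$ and use the following standard facts.
\begin{itemize}
\item[(F1)] (Maurey--Pisier inequality \cite{Pi}.) For Lipschitz $G$ and $p\ge1$,
$\|G(g)-\E G(g)\|_{L_p}\le C\sqrt p\,\|\nabla G(g)\|_{L_p}$.
\item[(F2)] (Generic chaining \cite{Ta}.) If $\|Z_x-Z_y\|_{L_p}\le\sqrt p\,d(x,y)$ for all $p\ge1$ and $x,y\in S$, then $\E\sup_x|Z_x-Z_{x_0}|\le C\gamma_2(S,d)$ for $x_0\in S$. Also $\gamma_2(S,d+d')\le C\gamma_2(S,d)+C\gamma_2(S,d')$. For a subset of Euclidean space, the majorizing measure theorem gives $\gamma_2(S\cup\{0\},|\cdot|)\le Cw(S)$.
\item[(F3)] Directly from the definition, $\sup_{x\in T}\pn x\le\gamma(T)$ and $\gamma(T+T')\le C\gamma(T)+C\gamma(T')$. Moreover, $T$ is covered by at most $\exp(2\gamma(T)^2/u^2)$ balls of $\pn\cdot$-radius $u$.
\end{itemize}
For continuous $F$ it suffices, by monotone convergence, to treat finite sets $T$. We also use repeatedly that $\|M\Pi\|_F^2\le r\|M\|^2$ for an orthogonal projection $\Pi$ of rank $r$.

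The first lemma allows shifts and unequal covariances, which will be needed in Appendix \ref{app:scale}.

\begin{lemma}[Increments]\label{lem:inc}
Let $F:\R^k\to\R$ be smooth and $L\ge1$. Let $M,M'$ be matrices made of the same number, at most $m$, of blocks $M_i,M_i'\in\R^{k\times t}$, with $\|M_i\|_F,\|M_i'\|_F\le L$. Let $b_i,b_i'\in\R^k$, and put
\[
G=\sum_i\big(F(b_i+M_ig)-F(b_i'+M_i'g)\big),\qquad \delta=\|M-M'\|,
\]
\[
\rho_i=\|M_iM_i^\top-M_i'M_i'^\top\|_F,\qquad \rho=|b-b'|+\Big(\sum_i\rho_i^2\Big)^{1/2}.
\]
Then for all $p\ge1$,
\[
\|G-\E G\|_{L_p}\le C_k\sqrt p\,\log m\,\big(L^2\sqrt m\,\delta+\|M\|\rho\big).
\]
\end{lemma}

\begin{proof}
For a positive semidefinite $k\times k$ matrix $S$ let $F_S(y)=\E F(y+S^{1/2}\xi)$, with $\xi$ standard Gaussian in $\R^k$. The derivative of $F_S$ along the segment from $S$ to $S'$ is $\frac12\ip{S'-S}{\nabla^2F_S}$. Hence $|\nabla F_S|\le\sqrt k$ and
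\begin{equation}\label{eq:heat}
|F_S(y)-F_{S'}(y')|+|\nabla F_S(y)-\nabla F_{S'}(y')|\le C_k\big(|y-y'|+\|S-S'\|_F\big).
\end{equation}

We may assume that $p$ is an integer, and we append zero columns as needed. Rotate $g$ so that the coordinate axes are right singular vectors of $M$, with singular values $s_1\ge s_2\ge\cdots$, and so that $M$ and $M'$ vanish beyond the first $2km$ coordinates. Since $\|M\|_F^2\le L^2m$,
\begin{equation}\label{eq:sv}
s_r\le\min\big\{\|M\|,\ L\sqrt{m/r}\big\}.
\end{equation}
Let $\Pi_r$ be the projection on the first $r$ coordinates. Then
\[
H_r:=\E[G\mid\Pi_rg]=\sum_i\big(F_{S_i}(y_i)-F_{S_i'}(y_i')\big),
\]
where $y_i=b_i+M_i\Pi_rg$ and $S_i=M_iM_i^\top-M_i\Pi_rM_i^\top$, and likewise with primes. With $\delta_i=\|(M_i-M_i')\Pi_r\|_F$ we have
\begin{equation}\label{eq:diff}
\|S_i-S_i'\|_F\le\rho_i+2L\delta_i,\qquad\sum_i\delta_i^2\le r\delta^2,\qquad|y-y'|\le|b-b'|+\delta|\Pi_rg|.
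\end{equation}

\emph{The first $p$ coordinates.} Take $r=p$. Choose $S_i''$ on the segment $[S_i,S_i']$ with $\|S_i-S_i''\|_F\le\rho_i$ and $\|S_i''-S_i'\|_F\le2L\delta_i$. Put $y_i''=b_i'+M_i\Pi_pg$ and write $H_p=U+V$, where
\[
U=\sum_i\big(F_{S_i}(y_i)-F_{S_i''}(y_i'')\big),\qquad V=\sum_i\big(F_{S_i''}(y_i'')-F_{S_i'}(y_i')\big).
\]
Both $y$ and $y''$ depend on $g$ through $M\Pi_pg$, so \eqref{eq:heat} gives $|\nabla U|\le C_k\|M\|\rho$. By \eqref{eq:heat} and Cauchy--Schwarz, $|V|\le C_k\sqrt m\,\delta(|\Pi_pg|+L\sqrt p)$. Applying (F1) to $U$, we obtain
\[
\|H_p-\E G\|_{L_p}\le C_k\sqrt p\,\big(L\sqrt m\,\delta+\|M\|\rho\big).
\]

\emph{Later coordinates.} Let $r\ge p$. Let $u$ and $u'$ collect the gradients $\nabla F_{S_i}(y_i)$ and $\nabla F_{S_i'}(y_i')$ at level $2r$. The gradient of $H_{2r}$ in the coordinates $r+1,\dots,2r$ is
\[
(\Pi_{2r}-\Pi_r)\big(M^\top(u-u')+(M-M')^\top u'\big).
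\]
Its norm is at most $s_r|u-u'|+\delta\sqrt{km}$. Since $\|\Pi_{2r}g\|_{L_p}\le C\sqrt r$, the bounds \eqref{eq:heat} and \eqref{eq:diff} give $\|u-u'\|_{L_p}\le C_k(\rho+L\delta\sqrt r)$. Now apply (F1) conditionally on $\Pi_rg$, and use \eqref{eq:sv}:
\[
\|H_{2r}-H_r\|_{L_p}\le C_k\sqrt p\,\big(\|M\|\rho+L^2\sqrt m\,\delta\big).
\]
Sum over $r=p,2p,4p,\dots$. Only $O(\log(km))$ terms are nonzero, because $H_r=G$ for $r\ge2km$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We may assume $0\in T$. For a tuple $v\in T^k$, let $M_i(v)$ have rows $P_iv^1,\dots,P_iv^k$, and let $Z_v$ be the centered sum of the $F(M_i(v)g)$. Then $Z_0=0$, $\|M_i(v)\|_F\le\sqrt kL$ and $\|M(v)\|\le k\gamma(T)$. For every $i$, the matrix $M_i(v)M_i(v)^\top$ is the Gram matrix $Q(v)$ of the tuple. By Lemma \ref{lem:inc}, (F2) applies with
\[
d(v,\tilde v)=C_k\sqrt m\log m\,\Big(L^2\sum_j\pn{v^j-\tilde v^j}+\gamma(T)\,\|Q(v)-Q(\tilde v)\|_F\Big).
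\]
The Gram matrices lie in a ball of radius $kL^2$ in $\R^{k^2}$, whose width is at most $C_kL^2$. Hence $\E\sup_v|Z_v|\le C_kL^2\sqrt m\log m\;\gamma(T)$.
\end{proof}

\section{Oscillating functions on sets of large radius}\label{app:scale}

Call a smooth $\phi:\R\to\R$ \emph{oscillating} if $|\E\phi(y+s\xi)|\le e^{-s^2/16}$ for all $y\in\R$ and $s\ge0$, where $\xi\sim\mathcal N(0,1)$. In particular $|\phi|\le1$. Sine and cosine are oscillating. For such functions we can remove the dependence on the radius in Theorem \ref{thm:main}(b).

\begin{proposition}\label{prop}
Let $0\in T\subset m^2B_2$ and $\Gamma\ge1$. Suppose that
\begin{equation}\label{eq:local}
\gamma\big((T-T)\cap\rho B_2\big)\le\rho\,\Gamma\qquad\text{for all }\rho\ge1.
\end{equation}
Then $\E\err_\phi(T)\le e^{C\sqrt{\log m}}\,\Gamma/\sqrt m$ for every oscillating $\phi$.
\end{proposition}

In the rest of this section $T$ is finite and $T,\Gamma,\phi$ are as in the proposition. We need three lemmas. The first bounds a group of rows on a small ball, by conditioning on a part of $g$ that has small effective dimension $\tau$.

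\begin{lemma}[One block on one ball]\label{lem:ball}
Let $I\subset[m]$, $0\preceq\Sigma\preceq\Id_t$, $\tau=\tr(\Id-\Sigma)$, $L\ge1$ and $x_0\in S\subset T$. Let $N_x$ be the matrix with rows $\Sigma^{1/2}P_ix$, $i\in I$, and let $s_i(x)$ be their lengths. Suppose that for all $x\in S$ and $i\in I$,
\[
|x-x_0|\le L,\qquad4\sqrt{\log m}\le s_i(x)\le L,\qquad\|N_x\|\le\lambda.
\]
Then $W=\sup_{x\in S}\big|\sum_{i\in I}\phi(\ip{a^i}x)\big|$ satisfies, for all $p\ge1$,
\[
\|W\|_{L_p}\le1+CL^2\log m\,\Big(\gamma(S-x_0)\big(\sqrt m+\lambda\sqrt{\tau+p}\big)+\lambda\sqrt{|I|p}\Big).
\]
\end{lemma}

\begin{proof}
Realize $g$ as $\zeta+\Sigma^{1/2}g'$, where $\zeta\sim\mathcal N(0,\Id-\Sigma)$ and $g'$ is standard and independent of $\zeta$. Condition on $\zeta$. Each term then has mean at most $1/m$ in absolute value, so $W\le1+\sup_x|Z_x|$, where $Z_x$ is the conditionally centered sum.

We apply Lemma \ref{lem:inc} to $N_x$ and $N_y$, with shifts $\ip{P_ix}\zeta$ and $\ip{P_iy}\zeta$. We have $\|N_x-N_y\|\le\pn{x-y}$, and the shift vectors differ by at most $|\zeta|\,\pn{x-y}$. To compare the variances, put $h=x-x_0$ and $z_i=P_i^\top\Sigma P_ix_0$, so that $|z_i|\le L$. Since $P_i$ is an isometry,
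\[
s_i(x)^2=s_i(x_0)^2+\psi_i(x)-|(\Id-\Sigma)^{1/2}P_ih|^2,\qquad\psi_i(x)=2\ip{z_i}h+|h|^2.
\]
Between $x$ and $y$ the last term changes by at most $2L|(\Id-\Sigma)^{1/2}P_i(x-y)|$. The $\ell_2$ norm of these changes over $i\in I$ is at most $2L\sqrt\tau\,\pn{x-y}$. So (F2) applies with
\[
d(x,y)=C\log m\,\Big(\big(L^2\sqrt m+\lambda|\zeta|+\lambda L\sqrt\tau\big)\pn{x-y}+\lambda|\psi(x)-\psi(y)|\Big).
\]
For independent standard Gaussians $\xi_i$,
\[
w(\psi(S))\le2L\,\E\Big|\sum_i\xi_iz_i\Big|+L^2\,\E\Big|\sum_i\xi_i\Big|\le3L^2\sqrt{|I|}.
\]
Every $Z_x$ is $\lambda\sqrt{|I|}$-Lipschitz in $g'$; in particular $\E[\,|Z_{x_0}|\mid\zeta]\le C\lambda\sqrt{|I|}$. Therefore
\[
\E\big[\sup_x|Z_x|\,\big|\,\zeta\big]\le CL^2\log m\,\Big(\gamma(S-x_0)\big(\sqrt m+\lambda|\zeta|+\lambda\sqrt\tau\big)+\lambda\sqrt{|I|}\Big).
\]
The supremum has the same Lipschitz constant. The claim follows from (F1) and $\|\zeta\|_{L_p}\le C\sqrt{\tau+p}$.
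\end{proof}

The second lemma finds matrices $\Sigma$ for which the product $\lambda^2\tau$ is small. Its proof adapts the fixed-point iteration of Cohen and Peng \cite{CP} for Lewis weights.

\begin{lemma}[Flat blocks]\label{lem:flat}
Let $\alpha\ge1$, and let $b_i\in\R^t$, $i\in J\subset[m]$, have a common length $R\in[2\alpha,m^2]$. Then $J$ can be partitioned into at most $C\log^3m$ blocks $I$, each with a matrix $0\prec\Sigma\preceq\Id$ such that
\[
\alpha^2\le b_i^\top\Sigma b_i\le2\alpha^2\quad(i\in I),\qquad\lambda^2\tr(\Id-\Sigma)\le C\alpha^2|I|\log^2m.
\]
Here $\lambda$ is the norm of the matrix with rows $\Sigma^{1/2}b_i$, $i\in I$.
\end{lemma}

\begin{proof}
It suffices to find one block with $|I|\ge|J|/(C\log^2m)$ and to repeat on the remaining indices. Let $\eta=1/\log_2m$. For $\mu>0$ consider the map of $(0,\infty)^J$ given by
\[
v\mapsto(b_i^\top\Sigma b_i)_{i\in J},\qquad\Sigma=\Big(\Id+\mu\sum_{j\in J}v_j^{\eta-1}b_jb_j^\top\Big)^{-1}.
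\]
If all weights $\mu v_j^{\eta-1}$ change by factors in $[1/c,c]$, so does every $b_i^\top\Sigma b_i$. The map is therefore a $(1-\eta)$-contraction in the complete metric $\max_i|\log(v_i/v_i')|$. For the same reason, its fixed points $v(\mu)$ and $v(\mu')$ are at distance at most $\eta^{-1}|\log(\mu/\mu')|$. At a fixed point,
\begin{equation}\label{eq:lewis}
\Id-\Sigma=\mu\sum_{j\in J}v_j^{\eta-1}\,\Sigma^{1/2}b_jb_j^\top\Sigma^{1/2},\qquad\tr(\Id-\Sigma)=\mu\sum_{j\in J}v_j^\eta\le16\mu|J|,
\end{equation}
since $v_j\le R^2\le m^4$.

The $j$-th summand has norm $\mu v_j^\eta\le1$, so $v_j(1)\le1$. If $\mu\le1/(32m)$, the trace bound gives $\Sigma\succeq\frac12\Id$, so $v_j(\mu)\ge2\alpha^2$. Along the grid $\mu=2^{-\eta l}$, $l=0,1,\dots$, each $v_j$ changes by a factor of at most $2$ per step. It therefore visits $[\alpha^2,2\alpha^2]$ within the first $C\log^2m$ steps. Choose the step at which the set $I$ of such indices is largest. For $i\in I$ we have $v_i^{\eta-1}\ge1/(2\alpha^2)$, so \eqref{eq:lewis} gives $\lambda^2\le2\alpha^2/\mu$. Hence $\lambda^2\tr(\Id-\Sigma)\le32\alpha^2|J|$.
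\end{proof}

The third lemma shows that few essentially different points can have many rows close to a subspace of small dimension.

\begin{definition}[Clusters]
A set $I\subset[m]$ is an \emph{$(L,\theta)$-cluster of $x$} if there is a subspace $E\ne\{0\}$ of $\R^t$ with
\[
\dist(P_ix,E)\le L\quad(i\in I),\qquad\theta m\dim E<|I|^2.
\]
\end{definition}

A disjoint union of two $(L,\theta)$-clusters of $x$ is again one, by adding the subspaces. An $(L,\theta)$-cluster of $x$ is an $(L+|x-y|,\theta)$-cluster of $y$.

\begin{lemma}[Few points have clusters]\label{lem:few}
Let $L\ge1$ and $\theta>0$, and suppose every point of $S\subset T$ has an $(L,\theta)$-cluster. Then $S$ can be partitioned into at most $\exp\big(C\log m\,(\Gamma^2/\theta+\log m)\big)$ parts, each of Euclidean diameter at most $16L$ and $\pn\cdot$-diameter at most $L\sqrt\theta$.
\end{lemma}

\begin{proof}
Fix a cluster $I_x$ and its subspace $E_x$ for each $x$. Consider a part of Euclidean diameter at most $\rho$, where $\rho\ge16L$. By \eqref{eq:local} and (F3), it splits into at most $\exp(C\Gamma^2/\theta)$ pieces of $\pn\cdot$-diameter at most $\rho\sqrt\theta/16$. Split these further according to the size $b=|I_x|$.

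Suppose $x,y$ lie in one piece and $I=I_x\cap I_y$ has at least $b^2/(2m)$ elements. For $i\in I$, the vector $P_i(x-y)$ has length $|x-y|$ and lies within $2L$ of $E_x+E_y$. This subspace has dimension less than $2b^2/(\theta m)$. Summing squared lengths over $I$,
\[
|I|\,|x-y|^2\le4L^2|I|+\pn{x-y}^2\,\frac{2b^2}{\theta m}\le|I|\Big(4L^2+\frac{\rho^2}{64}\Big).
\]
Thus $|x-y|\le\rho/4$.

Take a maximal family of points in the piece whose clusters pairwise meet in fewer than $b^2/(2m)$ rows, and let $N$ be its size. Cauchy--Schwarz gives $(Nb)^2/m\le Nb+N^2b^2/(2m)$, so $N\le2m$; this is Corr\'adi's counting argument. By maximality, every point of the piece is within $\rho/4$ of the family.

We have halved the diameter, multiplying the number of parts by at most $2m^2\exp(C\Gamma^2/\theta)$. Starting from $\rho=2m^2$, after $O(\log m)$ steps the diameter is at most $16L$. One more use of \eqref{eq:local} and (F3) gives the bound on the $\pn\cdot$-diameter.
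\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Write $X\lessapprox Y$ for $X\le e^{C\sqrt{\log m}}\,Y$. Since $|\phi|\le1$, we may assume $\Gamma\le\sqrt m$. Let $q=\lceil\sqrt{\log m}\,\rceil$, and for $0\le j\le q$ put
\[
L_j=4\sqrt{\log m}\cdot100^{\,q-j},\qquad\theta_j=2\Gamma^2(4m^2)^{-j/q}.
\]
Then $L_j\lessapprox1$, $\theta_j\lessapprox\theta_{j+1}$ and $\theta_q<1/m$.

The points with $|x|\le2L_0$ are handled by Theorem \ref{thm:main}(b) and \eqref{eq:local}. Let $T'$ be the set of remaining points. For these $|\Lambda_\phi(x)|\le1/m$, so it suffices to prove
\begin{equation}\label{eq:goal}
\E\sup_{x\in T'}\Big|\sum_{i=1}^m\phi(\ip{a^i}x)\Big|\lessapprox\Gamma\sqrt m.
\end{equation}

\emph{Step 1: a deterministic tree.}
Its nodes are pairs $(S,J)$, where $S\subset T'$ is nonempty and $J\subset[m]$ is the set of rows not yet treated. At depth $j$, the sets $S$ partition $T'$ and the following invariant holds:
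\begin{equation}\label{eq:inv}
\text{no }x\in S\text{ has an }(L_j,\theta_j)\text{-cluster contained in }J.
\end{equation}
The root is $(T',[m])$. For $x\in T'$ we have $\pn x\le\Gamma|x|$ by \eqref{eq:local}. If $\dist(P_ix,E)\le L_0\le|x|/2$ for all $i\in I$, projecting on $E$ gives $\frac34|x|^2|I|\le\Gamma^2|x|^2\dim E$. Hence $|I|^2\le\theta_0m\dim E$, and \eqref{eq:inv} holds at the root.

Let $(S,J)$ have depth $j<q$, and write $L=L_{j+1}$ and $\theta=\theta_{j+1}$. The points of $S$ with no $(L,\theta)$-cluster in $J$, if any, form one child with the same $J$. Partition the other points by Lemma \ref{lem:few}. In each part $S'$ choose a point $x_0$, and let $J'$ be a largest $(17L,\theta)$-cluster of $x_0$ contained in $J$. The corresponding child is $(S',J\setminus J')$. It satisfies \eqref{eq:inv}: an $(L,\theta)$-cluster of some $x\in S'$ in $J\setminus J'$ would be a $(17L,\theta)$-cluster of $x_0$, and could be added to $J'$.

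Since $\theta_q<1/m$, every single row is an $(L_q,\theta_q)$-cluster. So $J$ is empty at depth $q$.

\emph{Step 2: the removed rows.}
Fix $S',x_0,J'$ as above. Apply Lemma \ref{lem:flat} to the vectors $P_ix_0$, $i\in J'$, with $\alpha=34L$; this is allowed because $|x_0|\ge200L$. Fix one block $I$, with its $\Sigma$, $\lambda$ and $\tau=\tr(\Id-\Sigma)$. In the notation of Lemma \ref{lem:ball},
\begin{equation}\label{eq:b1}
34L\le s_i(x_0)\le49L\quad(i\in I),\qquad\lambda^2\tau\lessapprox|I|.
\end{equation}

We bound $\tau$ from both sides. Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/4$. Then $\dim E\le\frac43\tau$, and $\dist(P_ix_0,E)\le2s_i(x_0)\le L_j$ for $i\in I$. Also $E\ne\{0\}$, since $|x_0|>L_j$. By \eqref{eq:inv} for the parent,
\begin{equation}\label{eq:b2}
|I|^2\le\tfrac43\theta_jm\tau\lessapprox\theta m\tau.
\end{equation}
Next let $E'$ be the subspace of the cluster $J'$, so that $\dim E'<m/\theta$. For $i\in I$, the vector $\Sigma^{1/2}P_ix_0$ has length at least $\alpha$ and lies within $17L=\alpha/2$ of $\Sigma^{1/2}E'$. Projecting on this subspace gives $\frac34\alpha^2|I|\le\lambda^2m/\theta$. Together with \eqref{eq:b1}, this yields
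\begin{equation}\label{eq:b3}
\tau\lessapprox m/\theta.
\end{equation}

For every $x\in S'$ and $i\in I$ we have $18L\le s_i(x)\le65L$ and $\|N_x\|\le\bar\lambda:=\lambda+L\sqrt\theta$. From \eqref{eq:b1}--\eqref{eq:b3},
\begin{equation}\label{eq:b4}
\bar\lambda^2\tau\lessapprox m,\qquad\bar\lambda^2|I|\lessapprox\theta m.
\end{equation}

\emph{Step 3: the union bound.}
Note that $\Gamma^2/\theta\ge1/2$. By Lemmas \ref{lem:flat} and \ref{lem:few}, the number of pairs $(S',I)$ created at depth $j+1$ is at most $e^p$, for some $p$ with $1\le p\lessapprox\Gamma^2/\theta$. Let $W(S',I)$ be the supremum in Lemma \ref{lem:ball}.

If $|I|<\Gamma^2$, then $W(S',I)\le\Gamma^2\le\Gamma\sqrt m$. Otherwise \eqref{eq:b4} gives $\bar\lambda\sqrt{|I|p}\lessapprox\Gamma\sqrt m$, and hence also $\bar\lambda\sqrt p\lessapprox\sqrt m$. By \eqref{eq:local}, $\gamma(S'-x_0)\le16L\Gamma$. Lemma \ref{lem:ball}, applied with $65L$ and $\bar\lambda$, now gives $\|W(S',I)\|_{L_p}\lessapprox\Gamma\sqrt m$. Consequently, at each depth,
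\[
\E\max_{(S',I)}W(S',I)\le e\max_{(S',I)}\|W(S',I)\|_{L_p}\lessapprox\Gamma\sqrt m.
\]
For each $x\in T'$, the blocks along its path in the tree partition $[m]$. There are at most $C\log^3m$ of them at each of the $q$ depths. This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorem \ref{thm:main}(a) and Theorem \ref{thm:main}(c)}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We may assume $0\in T\neq\{0\}$. Replacing $T$ by $cT$ and $f$ by $cf(\cdot/c)$, we may also assume $\gamma(T)=\sqrt m$. Then $T\subset\sqrt mB_2$, and we must show $\E\err_f(T)\lessapprox1$.

We use a Littlewood--Paley decomposition. Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_s=\chi(\cdot/s)/s$, $f_j=f*\chi_{2^j}$ and $l=\lceil\log_2\sqrt m\,\rceil$. Then
\[
f=(f-f_0)+\sum_{j=0}^{l-1}(f_j-f_{j+1})+f_l.
\]
The first term is bounded by $C$. The last equals $2^lF(\cdot/2^l)$ with $F/C$ smooth. Since $2^{-l}T\subset B_2$, it contributes at most $C\log m$ by Theorem \ref{thm:main}(b).

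For the middle terms, let $\Psi$ be the Schwartz primitive of $\chi-\chi_2$. Its Fourier transform is supported in $\{1/2\le|\omega|\le2\}$. We have
\[
f_j-f_{j+1}=2^j\phi_j(\cdot/2^j),\qquad\phi_j=f'(2^j\,\cdot)*\Psi.
\]
As $|f'|\le1$, the first three derivatives of $\phi_j$ are bounded by constants. The function $\hat\Psi(\omega)e^{-s^2\omega^2/2}$ and its derivative are $O((1+s^2)e^{-s^2/8})$ and supported in $[-2,2]$. By Cauchy--Schwarz and Plancherel, the convolution of $\Psi$ with $\mathcal N(0,s^2)$ has $L_1$ norm at most $Ce^{-s^2/16}$. So $\phi_j/C$ is oscillating.

By (F3), the set $2^{-j}T$ satisfies \eqref{eq:local} with $\Gamma=C2^{-j}\sqrt m\ge1$. Proposition \ref{prop} gives $2^j\,\E\err_{\phi_j}(2^{-j}T)\lessapprox1$. It remains to sum over $j<l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $\Gamma=\gamma(T^{[2k]})\ge1$. We may assume $m\ge k$. The set
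\[
X=\Big\{\sum_{j=1}^k\omega_jv^j:\ v^j\in T,\ |\omega_j|\le m\Big\}
\]
lies in $m^2B_2$, and $(X-X)\cap\rho B_2\subset\rho T^{[2k]}$. By Proposition \ref{prop}, $\Omega=\err_{\cos}(X)+\err_{\sin}(X)$ satisfies $\E\Omega\lessapprox\Gamma/\sqrt m$.

Every factor of a function in $\mathcal V_k$ is a signed mixture of indicators of open or closed half-lines, with total mass at most $C$. So it suffices to treat products of such indicators. For a half-line $H$ put
\[
h_H(y)=\min\big\{1,\ \sqrt m\,\dist\big(y,\ \R\setminus(H\cap[-m,m])\big)\big\}.
\]
Then $0\le h_H\le\mathbf 1_H\le1-h_{\R\setminus H}\le1$, and the standard Gaussian means of the two bounds differ by at most $C/\sqrt m$. Since the $v^j$ are unit vectors, the products of the lower bounds and of the upper bounds have means within $Ck/\sqrt m$ of each other.

We have $|\hat h_H(\omega)|\le C\min\{m,1/|\omega|,\sqrt m/\omega^2\}$. Each of the two products therefore has the form $\int e^{\mathrm i\ip\omega y}d\mu(\omega)$, where $\mu$ has total mass at most $C_k\log^km$, and mass at most $C_km^{-1/2}\log^km$ outside $[-m,m]^k$. It follows that
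\[
\sup_{F\in\mathcal V_k}\err_F(T)\le C_k\log^km\,\big(\Omega+m^{-1/2}\big).
\]
Take expectations and use $\log^km\le C_ke^{\sqrt{\log m}}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:signs} and Corollary \ref{cor}}

That random signs reduce an arbitrary set to nearly sparse vectors is the principle behind \cite{KW,ORS}. We need a version of it for the functional $\gamma$.

\begin{proof}[Proof of Theorem \ref{thm:signs}]
Write $\nu=\nu[\cP]$ and $\ell=\log(mn)$. We may assume $t\le mn$. The bound for matrix Rademacher series \cite{Tr} gives, for independent signs $\varepsilon_j$ and any vectors $x_j$,
\begin{equation}\label{eq:type}
\E\Big\|\sum_j\varepsilon_jx_j\Big\|_{\cP}\le C\sqrt\ell\,\Big(\sum_j\pn{x_j}^2\Big)^{1/2}.
\end{equation}

For $B_1$ we use Maurey's empirical method. Each $x\in B_1$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_n\}$. By symmetrization and \eqref{eq:type}, some average of $N$ such values is within $C\nu\sqrt{\ell/N}$ of $x$ in $\pn\cdot$. There are at most $(2n+1)^N$ averages. So $2^{2^j}$ points approximate $B_1$ to within $C\nu\ell\,2^{-j/2}$. Since $\pn x\le\nu\|x\|_1$, a volume argument also gives accuracy $C\nu\,2^{-2^j/n}$. Using the first bound for $2^j\le n^2$ and the second afterwards, we obtain $\gamma(B_1)\le C\nu\ell^2$.

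Now consider $T$. By the majorizing measure theorem, every $x\in T$ can be written as $\sum_{j\ge1}z_j$ with $\sum_j2^{j/2}|z_j|\le Cw(T)$, where $z_j=z_j(x)$ ranges over a set $Z_j$ of size at most $2^{2^{j+1}}$. Let $\varepsilon$ be the diagonal of $D$, and let $\odot$ be the entrywise product. For $z\in Z_j$, the convex set
\[
K_z=\big\{u\in\R^n:\ \pn{u\odot z}\le C\nu\sqrt\ell\,|z|\big\}
\]
contains $\varepsilon$ with probability at least $1/2$, by \eqref{eq:type}. Talagrand's convex distance inequality \cite{Ta88} gives $\mathbb P[\dist(\varepsilon,K_z)>s]\le2e^{-s^2/16}$. By a union bound,
\[
U=\sup_{j\ge1}\ \max_{z\in Z_j}\ 2^{-j/2}\dist(\varepsilon,K_z)\qquad\text{satisfies}\qquad\E U\le C.
\]

Let $u$ be the point of $K_z$ nearest to $\varepsilon$. Write $Dz=z'+z''$ with $z'=u\odot z$. Then $\pn{z'}\le C\nu\sqrt\ell\,|z|$, and $\|z''\|_1\le U2^{j/2}|z|$ by Cauchy--Schwarz. Hence
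\[
DT\subset T'+CUw(T)B_1,\qquad T'=\Big\{\sum_jz_j'(x):\ x\in T\Big\}.
\]
The $j$-th partial sums defining $T'$ take at most $2^{2^{j+2}}$ values. Using them as approximating sets gives
\[
\gamma(T')\le C\sup_x\sum_j2^{j/2}\pn{z_j'(x)}\le C\nu\sqrt\ell\,w(T).
\]
The theorem follows from (F3) and the bound on $\gamma(B_1)$. For part (c) of Theorem \ref{thm:main}, note that $(DT)^{[2k]}=D\,T^{[2k]}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) is Theorem \ref{thm:main}(a) for $f(y)=|y|$, combined with the bound on $\gamma(B_1)$.

For part (b), put $\epsilon=\gamma(T)/\sqrt m\in[m^{-1/2},1]$ and $B=2\sqrt{\log m}$. Let $u(y)=(y^2-B^2)_+$, whose Gaussian mean is at most $C/m$. It is the difference of $y^2$ and a $2B$-Lipschitz function. By \eqref{eq:KMR} and Theorem \ref{thm:main}(a),
\[
\E\sup_{x\in T}\frac1m\sum_iu(\ip{a^i}x)\lessapprox\epsilon.
\]
Let $h(y)=(2B-|y-2B|)_+$, which equals $y_+$ for $y\le2B$. Then
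\[
|(y_1)_+(y_2)_+-h(y_1)h(y_2)|\le C\big(u(y_1)+u(y_2)\big),
\]
so it suffices to treat $h(y_1)h(y_2)$. By Theorem \ref{thm:main}(a) on the set $\omega_1T+\omega_2T$, the expected error of $e^{\mathrm i(\omega_1y_1+\omega_2y_2)}$ on $T$ is $\lessapprox\min\{1,(|\omega_1|+|\omega_2|)\epsilon\}$. Integrate this against $|\hat h(\omega_1)\hat h(\omega_2)|$, using $|\hat h(\omega)|\le C\min\{B^2,\omega^{-2}\}$. The result is $\lessapprox\epsilon$.
\end{proof}

\end{document}
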